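\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,margin=1.0in]{geometry}

\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\TV}{\mathrm{TV}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Scaling Law for Fiducial and Bayesian Inference of Subgroup Treatment Effects via Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fiducial and Bayesian methods return one distribution over a model and read off an interval for any causal effect from it. It has been suggested that a deep neural network with $p=n^{\zeta}$ weights, $\zeta<1$, is large enough for this purpose. We determine, up to logarithmic factors, the shortest intervals that \emph{any} data-dependent distribution over such networks can deliver. The setting is a randomized experiment with uniform covariates and Gaussian errors, and the networks have polynomially bounded weights and polylogarithmic depth. Coverage is required for each subgroup of probability at least $1/4$, uniformly over a class of treatment effect functions. If the true function is a bounded network with $s$ weights and a polynomial Lipschitz constant, where $\log^3 n\le s<p\le n$, the optimal length is $\min\{\sqrt{s/n},\,p^{-1/2}\}$. Thus a correctly specified model with $s\asymp p\ge\sqrt n$ is worth only about $p$ observations, although each subgroup effect is estimable at the rate $n^{-1/2}$. If the true function is $\beta$-H\"older in $d$ variables and $n^{d/(2\beta+d)}\le p\le n$, the optimal length is $n^{-1/2}+\min\{p^{-1/2},(np)^{-\beta/(2\beta+d)}\}$. Root-$n$ inference then takes about $\min\{n,n^{d/(2\beta)}\}$ weights, far more than estimation does. The lower bounds depend on the working model only through its metric entropy, so they also apply to other architectures.
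\end{abstract}

\section{Introduction}

A central task of causal inference is to learn how the effect of a treatment varies across a population. Let $(y_i,\bx_i,t_i)$, $i=1,\ldots,n$, be generated by
\begin{equation}\label{model}
y_i=c(\bx_i)+\tau(\bx_i)t_i+z_i,
\end{equation}
where $\bx_i\in\mathbb{R}^d$ is a covariate vector with distribution $P$, $t_i\in\{0,1\}$ is the treatment, and $z_i$ is a random error. The function $\tau$ is the conditional average treatment effect. For a subgroup $A$ of the covariate space, the \emph{subgroup effect} is
\begin{equation}\label{subgroup}
b_A(\tau)=\frac{1}{P(A)}\int_A\tau\,dP .
\end{equation}
It is the average treatment effect in the population $A$, and $P(A)b_A(\tau)$ is the gain from the policy that treats exactly the members of $A$.

\citet{KL} model $c$ and $\tau$ by deep neural networks (DNNs) and apply extended fiducial inference \citep[EFI;][]{LKS} to obtain a distribution over the weights. The appeal of this approach, which it shares with Bayesian deep learning, is that the analysis is done once. An interval for any functional is obtained afterwards by evaluating the functional on the sampled networks. \citet{KL} argue that such inference remains available for \emph{large models}, with $p=n^\zeta$ weights for $1/2\le\zeta<1$. They also point to approximation theory and to empirical scaling laws as evidence that networks of this size suffice. Their theorem concerns the consistency of an inverse mapping, and it does not address the coverage or the length of the intervals. This leaves a basic question open: \emph{how large must a model be if a single distribution over it is to give short and valid intervals for treatment effects?}

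Most positive results on this subject treat one functional at a time. They correct the fitted model or the posterior for that functional \citep{Farrell,Yiu}, or they impose conditions that link it to the prior \citep{CR,WR}. On the negative side, \citet{BR} and \citet{Ritov} showed that, in the white noise model, an estimator that attains the nonparametric minimax rate cannot be root-$n$ consistent for all bounded linear functionals. Their obstruction comes from demanding global accuracy. It does not say what a model of a given size can do when that demand is dropped. \citet{ZL} determined the cost of a storage constraint, but for estimation under a global loss.

In this paper we answer the question for randomized experiments with Gaussian errors. The distribution may be constructed from the data in any way. We require its intervals to be valid for each subgroup of probability at least $1/4$, uniformly over a class of functions $\tau$. The covariates are uniform, except in (iii), and the networks have polynomially bounded weights and polylogarithmic depth. Up to logarithmic factors, the results are as follows.
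\begin{itemize}
\item[(i)] Let $\tau$ be a bounded, polynomially Lipschitz network with $s\ge\log^3n$ weights, and let the working model have $p$ weights, $s<p\le n$. The shortest attainable length is
\[
\min\{\sqrt{s/n},\ p^{-1/2}\}.
\]
For $s\asymp p=n^\zeta$ this is $n^{-\max\{\zeta,1-\zeta\}/2}$, which is slower than $n^{-1/2}$ for every $0<\zeta<1$. For large models, it is rate-optimal to discard all but about $p$ observations.

\item[(ii)] If the draws from the distribution are uniformly consistent over the same class, the shortest length is $\sqrt{s/n}$, however large the working model is.

\item[(iii)] Simple subgroups already force the model to be large. For a fixed list of $K\le n/\log n$ pairwise independent subgroups of probability $1/2$, root-$n$ intervals need about $K$ parameters. A linear model attains this number.

\item[(iv)] If $\tau$ is $\beta$-H\"older and $n^{d/(2\beta+d)}\le p\le n$, the shortest length is
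\[
n^{-1/2}+\min\{p^{-1/2},\ (np)^{-\beta/(2\beta+d)}\}.
\]
If $p$ is polynomially smaller than $\min\{n,n^{d/(2\beta)}\}$, root-$n$ intervals fail along a subsequence at a \emph{fixed} function and a \emph{fixed} subgroup. Such pairs are generic in the sense of Baire.
\end{itemize}

The lower bounds rest on one observation. A network drawn from the distribution is a short message about the data, written before the subgroup is known, and the subgroup effect must be recoverable from that message. This is a one-way communication problem. We use hypercontractivity \citep{Bonami}, as \citet{Gavinsky} do, and an argument of \citet{Shamir}; see also \citet{Hadar} on estimating correlations from short messages. To obtain (i), the difficult functions must themselves be small networks. We show that limited independence of their signs is enough. Pseudo-random signals also appear in a lower bound of \citet{ADCS}. The conclusion that a statistical property forces a model to be large is similar in spirit to the law of robustness of \citet{BS}.

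Section \ref{sec:review} fixes the setting. Section \ref{sec:large} gives results (i) and (ii), Section \ref{sec:example} gives (iii), and Section \ref{sec:smooth} gives (iv). Section \ref{sec:disc} discusses their scope. The proofs are in the supplement.

\section{A Brief Review of Inference from a Single Distribution}\label{sec:review}

EFI imputes the errors $z_i$ in (\ref{model}) and maps them, together with the data, to the weights of the networks that model $c$ and $\tau$. Repeated imputation yields a distribution of treatment effect functions. We use nothing else about the method.

A \emph{procedure} $Q$ on a class $\mF\subset L^1(P)$ is any Markov kernel that assigns to the data a probability distribution on $\mF$. We call $\mF$ the working model and write $f$ for a draw from $Q$. Fiducial distributions, posteriors under any prior, variational approximations, bootstrap distributions and ensembles are all procedures.

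\begin{assumption}\label{ass}
The variables $\bx_i,t_i,z_i$, $i=1,\ldots,n$, are independent. (i) $t_i\sim{\rm Bernoulli}(1/2)$, $z_i\sim N(0,1)$, $|c|\le1$ and $|\tau|\le1$. (ii) $P$ is uniform on $[0,1]^d$, with $d$ fixed.
\end{assumption}

Let $\mA$ be the collection of Borel sets with $P(A)\ge1/4$. Each subgroup effect is easy to estimate on its own. The variables
\begin{equation}\label{gamma}
\Gamma_i=2(2t_i-1)y_i\quad\mbox{satisfy}\quad \E(\Gamma_i|\bx_i)=\tau(\bx_i),\qquad \E(\Gamma_i^2|\bx_i)\le20 .
\end{equation}
Hence $\{nP(A)\}^{-1}\sum_i\Gamma_i1_A(\bx_i)$ is unbiased for $b_A(\tau)$, with variance at most $80/n$.

Fix $\alpha\in(0,1/2)$. Let $I_A$ be the closed interval between the $\alpha/2$- and $(1-\alpha/2)$-quantiles of $b_A(f)$ under $Q$. We call $Q$ \emph{$L$-accurate} on a class $\mT$ if
\begin{equation}\label{accurate}
\PP_{c,\tau}\big(b_A(\tau)\in I_A,\ |I_A|\le L\big)\ge1-\alpha
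\quad\mbox{for all $|c|\le1$, $\tau\in\mT$ and $A\in\mA$}.
\end{equation}
This asks for coverage of each subgroup separately, not for simultaneous coverage. The object of this paper is
\[
L_n^*(\mT,\mF)=\inf\{L:\ \mbox{some procedure on $\mF$ is $L$-accurate on $\mT$}\}.
\]

The lower bounds take $c=0$, which may be known to the procedure. They are stated for
\[
\mC_n(\tau,A,L)=\E_{0,\tau}\,Q\{f:|b_A(f)-b_A(\tau)|\le L\}.
\]
Any interval $I$ with $Q\{b_A(f)\in I\}\ge1-\alpha$, equal-tailed or not, satisfies
\begin{equation}\label{cover}
\PP_{0,\tau}\big(b_A(\tau)\in I,\ |I|\le L\big)\le \mC_n(\tau,A,L)/(1-\alpha).
\end{equation}
So $\mC_n\to0$ means that, with probability tending to one, the interval is longer than $L$ or misses the truth. By contrast, an $L$-accurate procedure has $\mC_n\ge(1-\alpha)^2$ throughout $\mT\times\mA$.

We say that $\mF$ has \emph{description length} at most $m$, where $m\ge1$, if it can be covered by at most $e^m$ balls of radius $1/n$ in $L^1(P)$.

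A network is a directed acyclic graph in which each hidden node applies $u\mapsto u_+=\max\{u,0\}$ to an affine function of its parents, and the output node is affine. Let $\mN_p$ consist of the functions computed by networks with at most $p$ connections, depth at most $\log^2n$, and all weights and biases in $[-n,n]$. For $p\le n$, its description length is $O(p\log^3n)$; see Lemma \ref{lem:entropy}.

The letter $C$ denotes constants that may depend on $\alpha$, $d$ and $\beta$. We write $a_n\approx b_n$ if $(\log n)^{-C}\le a_n/b_n\le(\log n)^C$ for all large $n$.

\section{Interval Length for Large Models}\label{sec:large}

In this section the true function is itself a network. Let
\[
\mT_s=\{\tau\in\mN_s:\ |\tau|\le1\mbox{ and $\tau$ is $n^4$-Lipschitz on $[0,1]^d$}\}.
\]
The Lipschitz restriction is needed only for one of the upper bounds.

\subsection{A Lower Bound for Arbitrary Models}

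\begin{theorem}\label{thm:lower}
Suppose Assumption \ref{ass} holds, $n$ is sufficiently large, and $\log^3n\le s\le n$. Let $Q$ be any procedure on a class of description length at most $m$, and put
\[
\rho=\min\Big\{\frac{1}{\sqrt m},\ \frac{\sqrt{s/n}}{\log n}\Big\}.
\]
For every $L\ge1/n$, there exist $\tau\in\mT_s$ and a subgroup $A$ with $P(A)=1/2$ such that
\[
\mC_n(\tau,A,L)\le C\sqrt{L/\rho}.
\]
\end{theorem}

In particular, root-$n$ intervals require $m$ to be at least of order $n$, even when the truth is known to have only about $\log^3n$ weights.

\begin{remark}
Only the model for $\tau$ enters the bound. The model for $c$ and the inverse mapping network of EFI may be arbitrarily large. The theorem also covers procedures that select the size from the data, such as spike-and-slab posteriors. Indeed, replacing the draws outside a class $\mF$ by a fixed member of $\mF$ changes $\mC_n$ by at most $\E_{0,\tau}Q(\mF^c)$.
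\end{remark}

\subsection{The Scaling Law for Deep Neural Networks}

Our main result is that Theorem \ref{thm:lower} is sharp.

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{ass} holds, $n$ is sufficiently large, and $\log^3n\le s<p\le n$. Then
\[
\frac{1}{C\log^{3/2}n}\ \le\ \frac{L_n^*(\mT_s,\mN_p)}{\min\{\sqrt{s/n},\ p^{-1/2}\}}\ \le\ C\log^{3/2}n .
\]
In particular, if $s\asymp p\asymp n^\zeta$ with $0<\zeta\le1$, then
\[
L_n^*(\mT_s,\mN_p)\approx
\begin{cases}
n^{-(1-\zeta)/2}, & 0<\zeta\le1/2,\\
n^{-\zeta/2}, & 1/2\le\zeta\le1.
\end{cases}
\]
\end{theorem}

Two different procedures attain the two branches. The first estimates $\tau$ by least squares and widens every interval to the global estimation error. The second stores about $p$ of the observations as narrow spikes and ignores the others. For $s\asymp p$ the branches meet at $p=\sqrt n$, the lower end of the range of large models in \citet{KL}. The length is worst there, and equals $n^{-1/4}$ up to logarithms.

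\subsection{Consistent Procedures}

The draws of the second procedure are far from $\tau$ in $L^2(P)$. This cannot be avoided.

\begin{theorem}\label{thm:consistent}
Suppose Assumption \ref{ass} holds and $\log^3n\le s\le n$. Let $Q_n$ be procedures on $L^2(P)$, with no restriction on size, such that for some $\epsilon_n\to0$,
\begin{equation}\label{consistent}
\sup_{\tau\in\mT_s}\E_{0,\tau}Q_n\{\|f-\tau\|_2>\epsilon_n\}\to0 .
\end{equation}
If $L_n=o(\sqrt{s/n}/\log n)$, then $\inf_{\tau\in\mT_s,A\in\mA}\mC_n(\tau,A,L_n)\to0$. Conversely, if $s\log^3n=o(n)$, there are procedures on $\mN_{s+1}$ that satisfy (\ref{consistent}) and are $C\sqrt{s\log^3n/n}$-accurate on $\mT_s$.
\end{theorem}

This is an obstruction of the type found by \citet{BR}. Here it arises in a correctly specified model with finitely many weights, and from consistency at an arbitrarily slow rate.

\section{An Illustrative Example}\label{sec:example}

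The subgroups in the proof of Theorem \ref{thm:lower} are complicated, but simple ones already rule out root-$n$ intervals. Let $P$ now be arbitrary. Let $w_1,\ldots,w_K$ be uncorrelated, mean-zero functions of the covariates with values in $\{-1,1\}$, and let $A_j=\{w_j=1\}$. All of these may depend on $n$, and the procedure knows the list.

\begin{theorem}\label{thm:list}
Suppose Assumption \ref{ass}-(i) holds. Let $Q_n$ be procedures on classes of description length at most $m_n=o(\min\{K,n/\log n\})$. If $L_n=O(n^{-1/2})$, then
\[
\inf_{j\le K,\ |\theta|\le1}\mC_n(\theta w_j,A_j,L_n)\to0 .
\]
Conversely, a procedure on the linear span of $1,w_1,\ldots,w_K$ satisfies the inequality in (\ref{accurate}), with $L=Cn^{-1/2}$, for all $|c|,|\tau|\le1$ and all subgroups in the list.
\end{theorem}

For example, let $\bx$ consist of $d=\lceil\sqrt n\rceil$ independent uniform signs, and let the list consist of the subgroups $\{x_j=x_k\}$, $j<k$. The true function in the theorem is
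\[
\theta x_jx_k=\theta\{(x_j+x_k)_++(-x_j-x_k)_+-1\},
\]
a network with two hidden nodes. Here $K\sim n/2$. For any fixed $\zeta<1$, therefore, no distribution over $\mN_p$ with $p\le n^\zeta$ gives uniformly valid root-$n$ intervals for this list.

\section{Causal Inference for Smooth Treatment Effects}\label{sec:smooth}

For $\beta>0$, let $\mH_\beta$ be the unit ball of the $\beta$-H\"older norm on $[0,1]^d$. This norm is the maximum of the supremum norms of the derivatives up to order $\beta_0=\lceil\beta\rceil-1$ and the $(\beta-\beta_0)$-H\"older constants of those of order $\beta_0$. Networks with $p\approx n^{d/(2\beta+d)}$ weights estimate such functions at the minimax rate, up to logarithms \citep{SH}. We consider models that are at least this large.

\subsection{Optimal Length}

\begin{theorem}\label{thm:holder}
Suppose Assumption \ref{ass} holds and $n^{d/(2\beta+d)}\le p\le n$. Then
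\[
L_n^*(\mH_\beta,\mN_p)\approx n^{-1/2}+\min\big\{p^{-1/2},\ (np)^{-\beta/(2\beta+d)}\big\}.
\]
\end{theorem}

The length reaches $n^{-1/2}$ at $p\approx\min\{n,n^{d/(2\beta)}\}$. For Lipschitz functions of two covariates, about $\sqrt n$ weights suffice for estimation, while root-$n$ inference takes about $n$. For $\beta>d/2$, the critical size is the dimension at which a piecewise polynomial sieve has bias $n^{-1/2}$. Below that size, the optimal length is smaller than the bias $p^{-\beta/d}$ of the sieve. The optimal procedure fits a finer sieve than it can store and keeps a random part of the fit.

\subsection{Failure at a Fixed Function and a Fixed Subgroup}

Intervals can fail to be uniformly valid because of parameters that drift with $n$, as happens after model selection \citep{LP}. For smooth functions, the failure here also occurs at fixed parameters. Equip $\mH_\beta\times\mA$ with the complete metric $\|\tau-\tau'\|_\infty+P(A\triangle A')$, identifying sets that differ by a null set.

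\begin{theorem}\label{thm:generic}
Suppose Assumption \ref{ass} holds. Let $Q_n$ be procedures on classes of description length at most $m_n$, and suppose that
\[
1/n\le L_n=o(\rho_n),\qquad \rho_n=\min\big\{(m_n\log n)^{-1/2},\ (nm_n)^{-\beta/(2\beta+d)}\big\}.
\]
Then (i) $\inf_{(\tau,A)\in O}\mC_n(\tau,A,L_n)\to0$ for every nonempty open set $O\subset\mH_\beta\times\mA$; and (ii) the pairs $(\tau,A)$ with $\liminf_n\mC_n(\tau,A,L_n)=0$ contain a dense countable intersection of open sets.
\end{theorem}

\section{Discussion}\label{sec:disc}

The number of weights needed to approximate a treatment effect function can be much smaller than the number needed to represent the uncertainty about its subgroup averages. A draw must respond to the data in every direction in which a weak signal might lie, and a model with $p$ weights can do so in only about $p$ directions.

The results do not contradict the consistency theorem of \citet{KL}. They do not concern prediction intervals for individual outcomes, whose length is of constant order, or inference for one effect that is specified in advance. They limit the use of one distribution for many effects. For the classes studied here, valid root-$n$ intervals require either a model of the critical size or a step beyond plug-in evaluation, such as a correction for each functional \citep{Farrell,Yiu}.

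The procedures in the upper bounds serve to establish the rates. Their intervals may be conservative, and we do not claim that EFI attains these rates. We have also not determined the exact logarithmic factors.

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{\S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\noindent{\Large\bf Appendix: Supplement}

\section{Theoretical Proofs}

\subsection{Outline of the Proof}

Suppose that $\mF$ has description length at most $m$, and let $f_w$ be the centers of a cover. Draw $f$ from $Q$, and let $W$ be the first index with $\|f-f_W\|_1\le1/n$. Then $W$ is a randomized function of the data with at most $e^m$ values, and for $A\in\mA$,
\begin{equation}\label{message}
\mC_n(\tau,A,L)\le\PP_{0,\tau}\big(|b_A(f_W)-b_A(\tau)|\le L+4/n\big).
\end{equation}
Section \ref{s:info} shows that such a message is almost independent of a weak signal with random signs, even when the signs have only limited independence. Section \ref{s:nets} realizes these signals by small networks. Sections \ref{s:lower} and \ref{s:upper} prove the lower and the upper bounds.

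\subsection{An Information Inequality}\label{s:info}

A random vector $a\in\{-1,1\}^N$ is \emph{$2k$-wise independent} if every set of at most $2k$ of its coordinates is uniformly distributed. We write $\TV$ for the total variation distance.

\begin{lemma}\label{lem:info}
Let $a$ be $2k$-wise independent, $k\ge1$. Given $a$, let $\xi_j\sim N(\gamma_ja_j,1)$, $j\le N$, be independent, where $0\le\gamma_j\le\gamma$ and $\gamma>0$. Let $W$ be generated from $\xi$ by a Markov kernel with at most $e^m$ values, $m\ge1$. Denote by $\nu_a$ the law of $W$ given $a$, and by $\nu$ the average of $\nu_a$ over all $2^N$ sign vectors. Then
\[
\E\,\TV(\nu_a,\nu)\le4\gamma\sqrt m+4\Big(\frac1k\sum_{j=1}^N\gamma_j^2\Big)^{1/2}.
\]
If $a$ is uniform on $\{-1,1\}^N$, the second term can be omitted.
\end{lemma}

\begin{proof}
We may assume that $\gamma^2m\le1/16$ and $\sum_j\gamma_j^2\le k/16$, since otherwise the bound exceeds one. Let $\E_*$ refer to the law of $\xi$ under uniform signs. Relative to this law, the density of $\xi$ given $a$ is
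\[
\prod_j(1+a_jB_j)=\sum_{S\subset\{1,\ldots,N\}}a_SB_S,\qquad B_j=\tanh(\gamma_j\xi_j),
\]
where $a_S$ and $B_S$ are products over $S$. Under $\E_*$ the $B_j$ are independent and symmetric. We have $|B_j|\le\gamma_j|\xi_j|$, and the even moments of a random sign are at most those of a standard normal variable. As $\gamma_j\le1$, it follows that
\begin{equation}\label{moments}
\E_*B_j^{2i}\le(2\gamma_j^2)^i(2i-1)!!.
\end{equation}

\emph{Step 1: hypercontractivity.} Let $q=2h$ be the largest even integer with $2\gamma^2q\le1$. Then $q\ge1/(4\gamma^2)\ge4$. Note that
\[
\binom{2h}{2i}(2i-1)!!=\binom hi(2h-1)(2h-3)\cdots(2h-2i+1)\le\binom hiq^i .
\]
By (\ref{moments}), $\E_*(u+vB_j)^q\le(u^2+v^2)^h$ for all real $u,v$. If $U$ and $V$ are functions of the other coordinates, Minkowski's inequality in $L^h$ gives $\|U+VB_j\|_q^2\le\|U\|_q^2+\|V\|_q^2$. By induction on $N$, for all real coefficients $g_S$,
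\begin{equation}\label{hyper}
\Big\|\sum_Sg_SB_S\Big\|_q\le\Big(\sum_Sg_S^2\Big)^{1/2}.
\end{equation}

\emph{Step 2: the coefficients of the message.} Let $G_w(\xi)\in[0,1]$ be the probability of the value $w$ given $\xi$. Put $g_{w,S}=\E_*(G_wB_S)$, so that $g_{w,\emptyset}=\nu(w)$. Values with $\nu(w)=0$ can be discarded. By H\"older's inequality and (\ref{hyper}),
\[
\sum_Sg_{w,S}^2=\E_*\Big(G_w\sum_Sg_{w,S}B_S\Big)\le\nu(w)^{1-1/q}\Big(\sum_Sg_{w,S}^2\Big)^{1/2}.
\]
Using the concavity of $x\mapsto x^{1-2/q}$, we obtain
\begin{equation}\label{chi}
\sum_w\frac{1}{\nu(w)}\sum_{S\ne\emptyset}g_{w,S}^2\le\sum_w\nu(w)^{1-2/q}-1\le e^{2m/q}-1\le16\gamma^2m .
\end{equation}

\emph{Step 3: truncation of the degree.} With $R_a=\sum_{|S|>k}a_SB_S$,
\[
\nu_a(w)-\nu(w)=\sum_{1\le|S|\le k}a_Sg_{w,S}+\E_*(G_wR_a).
\]
The variables $a_S$ with $|S|\le k$ are orthonormal, because $a$ is $2k$-wise independent. By the Cauchy--Schwarz inequality and (\ref{chi}), the first term contributes at most $4\gamma\sqrt m$ to $\E\sum_w|\nu_a(w)-\nu(w)|$.

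The second term contributes at most $\max_a\E_*|R_a|$, since $\sum_wG_w=1$. Put $v=2\sum_j\gamma_j^2$, so that $ev/k\le1/2$. For every $a$, the orthogonality of the $B_S$ and (\ref{moments}) give
\[
\E_*R_a^2=\sum_{|S|>k}\prod_{j\in S}\E_*B_j^2\le\sum_{i>k}\frac{v^i}{i!}\le\sum_{i>k}\Big(\frac{ev}{k}\Big)^i\le\frac{2ev}{k}\le\frac{16}{k}\sum_j\gamma_j^2 .
\]
This proves the bound. A uniform vector is $2k$-wise independent for every $k$, which gives the last assertion.
\end{proof}

We now transfer the lemma to model (\ref{model}). Let $D_1,\ldots,D_N$ be disjoint subsets of the covariate space, called cells, and split each $D_j$ into two parts $D_j^+$ and $D_j^-$. Let $\psi_j$ vanish outside $D_j$ and satisfy, for some $\mu>0$,
\begin{equation}\label{cells}
|\psi_j|\le1,\qquad\int_{D_j^\pm}\psi_j\,dP=\pm\mu/N .
\end{equation}
Fix a function $\tau_0$, a set $A_0$ disjoint from the cells, and $\delta>0$. Define
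\[
\tau_a=\tau_0+\delta\sum_ja_j\psi_j,\qquad A(a)=A_0\cup\bigcup_jD_j^{a_j}.
\]
Let $a^u$ be the vector $a$ with its first $u$ signs reversed. Let $H$ be the largest number of sample points in a cell.

\begin{lemma}\label{lem:cells}
Let $a$ be $2k$-wise independent, and let $u$ be uniform on $\{1,\ldots,N\}$ and independent of $a$. Generate the data from (\ref{model}) with $c=0$ and $\tau=\tau_{a^u}$, and put $A=A(a)$. Let $W$ be a randomized function of the data with at most $e^m$ values, $m\ge1$. Then, for every function $\hat b$ and all $L,h>0$,
\[
\PP\big(|\hat b(W,A)-b_A(\tau)|\le L\big)\le\frac{L}{\mu\delta}+\frac1N+\PP(H>h)+4\delta\sqrt{hm}+4\delta\sqrt{n/k}.
\]
The last term can be omitted if $a$ is uniform.
\end{lemma}

\begin{proof}
Condition on covariates and treatments for which $H\le h$. The vectors $v_j=(t_i\psi_j(\bx_i))_{i\le n}$ have disjoint supports. Let $\xi_j$ be the inner product of $v_j/\|v_j\|$ with $(y_i-t_i\tau_0(\bx_i))_{i\le n}$, or an independent $N(0,1)$ variable if $v_j=0$. Under $\tau_a$, the vector $\xi$ is as in Lemma \ref{lem:info}, with
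\[
\gamma_j=\delta\|v_j\|\le\delta\sqrt h,\qquad\sum_j\gamma_j^2\le n\delta^2 .
\]
It is sufficient for $a$, so $W$ is generated from $\xi$ by a kernel that does not depend on $a$.

For each $u$, the vector $a^u$ is $2k$-wise independent. By Lemma \ref{lem:info}, replacing $W$ by a variable with law $\nu$ that is independent of $(a,u)$ changes the probability by at most the last two terms of the bound. By (\ref{cells}),
\[
b_{A(a)}(\tau_{a^u})=b_{A(a)}(\tau_0)+\frac{\mu\delta(1-2u/N)}{P(A(a))}.
\]
For fixed $a$, these $N$ numbers are at least $2\mu\delta/N$ apart. At most $LN/(\mu\delta)+1$ of them lie within $L$ of a given number, which accounts for the first two terms.
\end{proof}

\subsection{Auxiliary Results on Neural Networks}\label{s:nets}

The identity $u=u_+-(-u)_+$ passes a real value through a layer at constant cost. Multiplication by a constant of size $n^{O(1)}$ takes $O(1)$ layers with weights in $[-n,n]$. We use both facts without further comment. The first two lemmas are standard.

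\begin{lemma}\label{lem:entropy}
If $p,d\le n$, then $\mN_p$ can be covered by $\exp(Cp\log^3n)$ balls of radius $1/(2n)$ in the supremum norm on $[-1,1]^d$, with $C$ absolute.
\end{lemma}

\begin{proof}
After the nodes that do not feed the output are removed, there are $n^{O(p)}$ graphs, each with at most $2p+1$ parameters. By induction over the layers, the node values and their Lipschitz constants with respect to the parameters are at most $n^{O(\log^2n)}$. A grid of mesh $n^{-O(\log^2n)}$ in each parameter gives the cover.
\end{proof}

\begin{lemma}\label{lem:pieces}
Fix $d$ and $B\ge1$. Let $g$ be a sum of $M\le2n$ functions, each the product of the indicator of an axis-parallel cube in $[0,1]^d$ and a polynomial of degree at most $B$ with coefficients bounded by $n^B$. For large $n$, there is a network $f\in\mN_p$ with $p=O(M\log n)$ and $\|f-g\|_1\le1/n$.
\end{lemma}

\begin{proof}
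Put $\epsilon=n^{-B-4}$. Replace the indicator of a cube $D$ by $(1-{\rm dist}_1(\bx,D)/\epsilon)_+$. The $\ell_1$-distance is a sum of $2d$ hidden nodes, and the error in $L^1$ is $O(\epsilon)$. The product of two numbers in $[0,1]$ can be computed within $\epsilon$, with output in $[0,1]$, by a network with bounded weights and with size and depth $O(\log(1/\epsilon))$; see \citet{Yarotsky} and \citet[Lemma A.2]{SH}. Each summand needs $O(1)$ such products. The total error is $O(Mn^B\epsilon)=o(1/n)$.
\end{proof}

For the next lemma, let $r=\lceil3\log_2n\rceil$ and $N=2^r$. Let $D_j$ be the slab $(j-1)/N\le x_1<j/N$, with left half $D_j^+$ and right half $D_j^-$. Put
\[
\Psi(\bx)=\big(1-8\,{\rm dist}(Nx_1+\tfrac34,\mathbb Z)\big)_+-\big(1-8\,{\rm dist}(Nx_1+\tfrac14,\mathbb Z)\big)_+,\qquad\psi_j=\Psi1_{D_j}.
\]
Then (\ref{cells}) holds with $\mu=1/8$. Take $\tau_0=0$ and $A_0=\emptyset$, so that $P(A(a))=1/2$.

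\begin{lemma}\label{lem:hash}
Let $n$ be large, $\log^3n\le s\le n$ and $0<\delta\le1$. There exist an integer $k\asymp s/\log^2n$ and a $2k$-wise independent vector $a$, neither depending on $\delta$, such that $\tau_a\in\mT_s$ for every value of $a$.
\end{lemma}

\begin{proof}
We use the polynomial construction of \citet{Joffe}. Identify the binary digits of $j-1$ with an element $\iota_j$ of the field with $2^r$ elements. Choose $\omega_0,\ldots,\omega_{2k-1}$ independently and uniformly from the field. Let $e_j\in\{0,1\}$ be the first coordinate of $\sum_i\omega_i\iota_j^i$, and let $a_j=2e_j-1$. By polynomial interpolation, $a$ is $2k$-wise independent.

Fix $\omega$. A field multiplication is a product of binary polynomials followed by a fixed linear map. It takes $O(r^2)$ AND and XOR gates in depth $O(\log r)$. Computing the powers of $\iota_j$ by repeated doubling, we obtain $e_j$ with $O(kr^2)$ gates in depth $O(\log(2k)\log r)$. On $\{0,1\}$, the two gates equal $(u+v-1)_+$ and $|u-v|$, so each is a network of constant size.

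To extract the digits, put $u_0=x_1$ and, for $i=1,\ldots,r$,
\[
v_i=\min\{1,\,8N(u_{i-1}-2^{-i})_+\},\qquad u_i=u_{i-1}-2^{-i}v_i .
\]
If $\bx\in D_j$ and $\Psi(\bx)\ne0$, then $x_1$ is at least $1/(8N)$ away from every multiple of $1/N$, so the $v_i$ are exactly the digits of $j-1$. Feed them to the circuit and call its output $e(\bx)$.

The function $\Psi$ takes $O(r)$ connections. Indeed, the maps $u\mapsto|u-2^i|$, $i=r,\ldots,0$, fold $[0,2N]$ onto $[0,1]$ and preserve the distance to $\mathbb Z$. On $[0,1]$ that distance is $\frac12-|u-\frac12|$. Finally,
\[
\tau_a=\delta\big\{2(\Psi+e-1)_+-2(-\Psi+e-1)_+-\Psi\big\}.
\]
Both sides vanish where $\Psi=0$, and both equal $\delta(2e_j-1)\Psi$ on the rest of $D_j$.

The network has at most $C_0k\log^2n$ connections and, for $k\le n$, depth $O(\log n\log\log n)$. Take $k=\lfloor s/(C_0\log^2n)\rfloor$. Also $|\tau_a|\le1$, and its Lipschitz constant is at most $8N\le n^4$.
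\end{proof}

\subsection{Lower Bounds}\label{s:lower}

\paragraph{Proof of Theorem \ref{thm:lower}}
Use the family of Lemma \ref{lem:hash}. Put $L'=L+4/n\le5L$ and $\rho'=\min\{m^{-1/2},\sqrt{k/n}\}\asymp\rho$. We may assume that $L'\le\rho'$, since otherwise the claim is trivial. Take $\delta=\sqrt{L'\rho'}\le1$ and $h=1$. Then $\PP(H>1)\le n^2/N\le1/n$. By (\ref{message}) and Lemma \ref{lem:cells}, the average of $\mC_n(\tau_{a^u},A(a),L)$ is at most
\[
\frac{8L'}{\delta}+\frac2n+\frac{8\delta}{\rho'}=16\sqrt{L'/\rho'}+\frac2n\le C\sqrt{L/\rho}.
\]

It remains to check that $\tau_{a^u}\in\mT_s$. Reversing the first $u$ signs replaces $e_j$ by its XOR with $1\{j\le u\}$. This comparison is computed from the digits by $O(r)$ further gates, and we take $C_0$ in Lemma \ref{lem:hash} large enough to include them. Some pair $(a,u)$ then has the asserted property. \qed

\paragraph{Proof of the lower bound in Theorem \ref{thm:consistent}}
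Use the same functions $\tau_{a^u}$, with $\delta=\eta\sqrt{k/n}$ for a fixed $\eta\in(0,1/2)$. Then $\delta\to0$ and $L_n/\delta\to0$. Put $R=\epsilon_n+\delta$. By (\ref{consistent}), $\|f\|_2\le R$ with probability tending to one, uniformly over the family.

We compress $f$ into a short message. Let $J=\lceil R^2/(\eta^3\delta^2)\rceil\ge\eta^{-3}$. Draw $U_1,\ldots,U_J$ from $P$ and $V_1,\ldots,V_J$ uniformly from $[0,1]$, all independently, and set
\[
W_i=\lfloor f(U_i)/R+V_i\rfloor,\qquad\hat b(W,A)=\frac{2R}{J}\sum_{i=1}^JW_i1_A(U_i).
\]
Fix $f$ with $\|f\|_2\le R$. Then $\E(W_i|U_i)=f(U_i)/R$, $\E|W_i|\le1$ and $\E W_i^2\le5/4$. Since $P(A)=1/2$, the variable $\hat b$ has mean $b_A(f)$ and variance at most $5R^2/J$. By Chebyshev's inequality,
\[
\PP\big(|\hat b-b_A(f)|>\eta\delta\big)\le5\eta,\qquad\PP\Big(\sum_i|W_i|>2J\Big)\le\frac{5}{4J}\le\eta .
\]
Replace $W$ by zero whenever $\sum_i|W_i|>2J$. The message then has at most $2^J\binom{3J}{J}\le e^{3J}$ values.

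Apply Lemma \ref{lem:cells} conditionally on the $U_i$, with $h=1$ and with $L_n+\eta\delta$ in place of $L$. The average of $\mC_n$ is at most
\[
o(1)+6\eta+\frac{8(L_n+\eta\delta)}{\delta}+\frac2n+4\delta\sqrt{3J}+4\eta=18\eta+o(1),
\]
because $\delta^2J\le\delta^2+R^2/\eta^3\to0$. Now let $\eta\downarrow0$. \qed

\paragraph{Proof of the lower bound in Theorem \ref{thm:list}}
The argument adapts the hide-and-seek bound of \citet{Shamir}. By shortening the list, we may assume that $K\le n/\log n$ and $m_n/K\to0$. The vectors $(w_j(\bx_i))_{j\le K}$ are independent over $i$, with identity second moment and squared norm $K$. The matrix Chernoff inequality \citep{Tropp} bounds the probability that the sum of their outer products has norm at least $\lambda n$ by $K(e/\lambda)^{\lambda n/K}$, for $\lambda\ge e$. Hence the $n\times K$ matrix $V=(t_iw_j(\bx_i))$ satisfies $\|V\|^2\le8n$ with probability tending to one. Condition on such covariates and treatments.

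Under $\tau=\sum_j\vartheta_jw_j$, the response has law $N(V\vartheta,I_n)$. It can be generated from $\xi\sim N(\sqrt{8n}\,\vartheta,I_K)$ by adding independent $N(0,I_n-VV^\top/(8n))$ noise to $V\xi/\sqrt{8n}$. We may therefore regard the message $W$ in (\ref{message}) as generated from $\xi$.

Under $\vartheta=0$, let $\nu$ be the law of $W$. Let $\Delta_j$ be the total variation distance between the law of $(\xi_j,W)$ and the product of its marginals. The $\xi_j$ are independent, so the mutual informations satisfy $\sum_jI(\xi_j;W)\le I(\xi;W)\le m_n$. By Pinsker's inequality, $K^{-1}\sum_j\Delta_j\le\sqrt{m_n/K}$.

Under $\tau=\theta w_j$, the likelihood ratio $\Lambda$ of $\xi$ depends only on $\xi_j$, and $\E_0\Lambda^2=e^{8n\theta^2}$. Truncating $\Lambda$ at a level $B$ shows that, for any set $E$,
\[
\PP_{0,\theta w_j}(W\in E)\le\nu(E)+\inf_{B>0}\big\{B\Delta_j+e^{8n\theta^2}/B\big\}=\nu(E)+2e^{4n\theta^2}\sqrt{\Delta_j}.
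\]
Fix an integer $J$. Put $L'=L_n+4/n$ and $\theta_l=3lL'$ for $l=1,\ldots,J$. We have $b_{A_j}(\theta_lw_j)=\theta_l$, and for each $j$ the sets $\{w:|b_{A_j}(f_w)-\theta_l|\le L'\}$ are disjoint. The average of $\mC_n(\theta_lw_j,A_j,L_n)$ over $l$ and $j$ is therefore at most
\[
1/J+2\exp(36nJ^2L'^2)(m_n/K)^{1/4}+o(1)=1/J+o(1).
\]
Now let $J\to\infty$. \qed

\paragraph{Proof of Theorem \ref{thm:generic}}
(i) The set $O$ contains a pair $(\tau_0,A_1)$ in which $\tau_0$ has H\"older norm less than one and $P(A_1)>1/4$. Choose a cube $D$ so small that $A_0=A_1\setminus D$ has probability at least $1/4$ and $O$ contains the ball of radius $2P(D)$ about this pair. The constants below may depend on these choices.

Let $\psi$ be a smooth, nonzero function with compact support in $(0,1)^d$ and $|\psi|\le1$. Choose it to be odd under $x_1\mapsto1-x_1$ and nonnegative for $x_1<1/2$. Put $\delta=\sqrt{L_n\rho_n}$, so that $1/n\le\delta\le\rho_n$ for large $n$, and $\delta\to0$. Divide $D$ into $N=J^d$ equal cubes, where $J=\lfloor\kappa\delta^{-1/\beta}\rfloor$. Split each cube in half along the first coordinate, and let $\psi_j$ be the copy of $\psi$ on the $j$th cube. Then (\ref{cells}) holds with a fixed $\mu>0$.

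The H\"older norm of $\delta\sum_ja_j\psi_j$ is at most $C\delta J^\beta\le C\kappa^\beta$. For a small fixed $\kappa$ and large $n$, all the pairs $(\tau_{a^u},A(a))$ thus belong to $O$.

Each cell count is binomial with mean at most $n/N$, and $N\le Cn^{d/\beta}$. By Chernoff's inequality, $\PP(H>h)\to0$ for $h=C(n/N+\log n)$. Moreover,
\[
\delta^2hm_n\le C\big(\delta^{2+d/\beta}nm_n+\delta^2m_n\log n\big)\le C(\delta/\rho_n)^2 .
\]
Use (\ref{message}) and Lemma \ref{lem:cells} with uniform $a$. The average of $\mC_n$ is at most $C(L_n/\delta+\delta/\rho_n)+o(1)$, which tends to zero.

(ii) Fix $n$, and let $(\tau',A')\to(\tau,A)$. The law of the data converges in total variation, and $b_{A'}(f)-b_{A'}(\tau')\to b_A(f)-b_A(\tau)$ for every $f\in L^1(P)$. By Fatou's lemma, $\mC_n(\cdot,\cdot,L_n)$ is upper semicontinuous. The sets
\[
O_l=\bigcup_{n\ge l}\{(\tau,A):\mC_n(\tau,A,L_n)<1/l\},\qquad l=1,2,\ldots,
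\]
are therefore open, and they are dense by (i). Their intersection is dense by Baire's theorem, and $\liminf_n\mC_n=0$ on it. \qed

\subsection{Upper Bounds}\label{s:upper}

\begin{lemma}\label{lem:convert}
Let $\hat f$ be a randomized estimator and let $r>0$. Let $Q$ be the conditional law, given the data, of $\hat f+RU$, where $R=8r/\alpha$ and $U$ is an independent uniform variable on $[-1,1]$. If $\E\{b_A(\hat f)-b_A(\tau)\}^2\le r^2$, then with probability at least $1-\alpha$ the interval $I_A$ contains $b_A(\tau)$ and has length at most $20r/\alpha$.
\end{lemma}

\begin{proof}
Consider the event that, given the data, $|b_A(\hat f)-b_A(\tau)|>R/4$ has probability at most $\alpha/4$. By Markov's inequality, it fails with probability at most $64r^2/(\alpha R^2)=\alpha$. On this event, $Q$ puts mass at least $3/8-\alpha/4>\alpha/2$ strictly on each side of $b_A(\tau)$. It puts mass at most $\alpha/4$ farther than $5R/4$ from $b_A(\tau)$. The two quantiles therefore enclose $b_A(\tau)$ and lie within $5R/4$ of it.
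\end{proof}

Adding the constant $RU$ costs one connection. It is thus enough to construct estimators in $\mN_{p-1}$ with a small value of
\[
r^2=\sup_{c,\tau,A}\E\{b_A(\hat f)-b_A(\tau)\}^2 .
\]
We give three constructions, all based on the variables $\Gamma_i$ in (\ref{gamma}).

\paragraph{(a) Least squares.}
By Lemma \ref{lem:entropy}, $\mT_s$ contains a $1/n$-net $\mathcal G$ in the supremum norm with $\log|\mathcal G|\le Cs\log^3n$. Let $\hat f$ minimize $\sum_i(\Gamma_i-g(\bx_i))^2$ over $g\in\mathcal G$. Put $\ell_i(g)=(\Gamma_i-g(\bx_i))^2-(\Gamma_i-\tau(\bx_i))^2$. Given $\bx_i$, the variable $\Gamma_i-\tau(\bx_i)$ is centered and sub-Gaussian with an absolute constant. Since $|g-\tau|\le2$, a small absolute $\lambda>0$ gives
\[
\E e^{-\lambda\ell_i(g)}\le\E\exp\{-\tfrac34\lambda(g-\tau)^2(\bx_i)\}\le\exp\{-\tfrac12\lambda\|g-\tau\|_2^2\}.
\]
Summing over $\mathcal G$, we get $\E\exp\{\frac12\lambda n\|\hat f-\tau\|_2^2-\lambda\sum_i\ell_i(\hat f)\}\le|\mathcal G|$. Comparison with the point of the net nearest to $\tau$ gives $\E\sum_i\ell_i(\hat f)\le1/n$. By Jensen's inequality,
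\begin{equation}\label{ua}
r^2\le4\sup_{c,\tau}\E\|\hat f-\tau\|_2^2\le Cs\log^3n/n\qquad\mbox{on }\mT_s .
\end{equation}

In the next two constructions, $M\asymp p/\log n$ is a power of $2^d$, with a sufficiently small implied constant. Each construction produces a sum $g$ of at most $2M$ polynomials restricted to cubes. The coefficients are $n^{O(1)}$ on the event $\max_i|\Gamma_i|\le n$. On that event, let $\hat f\in\mN_{p-1}$ be the approximation of $g$ from Lemma \ref{lem:pieces}. Otherwise let $\hat f=0$. The event fails with probability at most $20/n$, so the mean squared error of $b_A(\hat f)$ is at most twice that of $b_A(g)$, plus $C/n$.

\paragraph{(b) Storing $M$ observations.}
Partition $[0,1]^d$ into equal cubes of side $n^{-O(1)}$, so small that every member of the class ($\mT_s$ or $\mH_\beta$) varies by at most $1/n$ on each cube. Let $D(\bx)$ be the cube that contains $\bx$, and put
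\[
g=\frac1M\sum_{i=1}^M\frac{\Gamma_i1_{D(\bx_i)}}{P(D(\bx_i))}.
\]
Then $\int_Ag\,dP=M^{-1}\sum_i\Gamma_iP(A|D(\bx_i))$. This has variance at most $20/M$, and its mean is within $1/n$ of $\int_A\tau\,dP$. Hence
\begin{equation}\label{ub}
r^2\le C\log n/p\qquad\mbox{on $\mT_s$ and on $\mH_\beta$}.
\end{equation}

\paragraph{(c) Sampling from a fine sieve.}
For $N$ a power of $2^d$, let $\Pi_N$ be the orthogonal projection onto the piecewise polynomials of degree at most $\beta_0$ on the dyadic partition into $N$ cubes. Let $(\phi_l)$ be an orthonormal basis of its range, and put
\[
\hat\tau_N=\sum_l\Big\{\frac1n\sum_{i=1}^n\Gamma_i\phi_l(\bx_i)\Big\}\phi_l .
\]
For $\tau\in\mH_\beta$, Taylor's theorem and (\ref{gamma}) give $\|\Pi_N\tau-\tau\|_2\le CN^{-\beta/d}$ and $\E\|\hat\tau_N-\Pi_N\tau\|_2^2\le CN/n$. Also, $\int_A\hat\tau_N\,dP=n^{-1}\sum_i\Gamma_i(\Pi_N1_A)(\bx_i)$ has mean $\int_A\Pi_N\tau\,dP$ and variance at most $20/n$.

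Choose $N\ge M$ with $N\asymp\max\{M,(nM)^{d/(2\beta+d)}\}$. Following Maurey's sampling method \citep{Pisier}, draw $M$ of the $N$ cubes independently and uniformly, call them $D_1,\ldots,D_M$, and set
\[
g=\hat\tau_M+\frac NM\sum_{l=1}^M(\hat\tau_N-\hat\tau_M)1_{D_l}.
\]
Given the data, $\int_Ag\,dP$ has mean $\int_A\hat\tau_N\,dP$. By the Cauchy--Schwarz inequality on each cube, its conditional variance is at most $\|\hat\tau_N-\hat\tau_M\|_2^2/M$. Therefore, on $\mH_\beta$,
\begin{equation}\label{uc}
r^2\le C\Big\{\frac1n+N^{-2\beta/d}+\frac{M^{-2\beta/d}+N/n}{M}\Big\}
\le C\Big\{\frac1n+(nM)^{-2\beta/(2\beta+d)}+M^{-(2\beta+d)/d}\Big\}.
\end{equation}

\paragraph{Proof of Theorem \ref{thm:main}}
The upper bound follows from (\ref{ua}), (\ref{ub}) and Lemma \ref{lem:convert}. For the lower bound, let $Q$ be $L$-accurate. Apply Theorem \ref{thm:lower} with $m=Cp\log^3n$ and with $\max\{L,1/n\}$ in place of $L$. By (\ref{cover}), $\max\{L,1/n\}\ge\rho/C$. Since $n\rho\to\infty$, this gives $L\ge\rho/C$. \qed

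\paragraph{Proof of Theorem \ref{thm:holder}}
As $p\ge n^{d/(2\beta+d)}$, the last term in (\ref{uc}) is at most $(\log n)^C/n$. The upper bound follows from (\ref{ub}), (\ref{uc}) and Lemma \ref{lem:convert}.

For the lower bound, take $m_n=Cp\log^3n$ and $L_n=\rho_n/\log n$ in Theorem \ref{thm:generic}-(i). Here $L_n\ge1/n$ for large $n$, because $p\le n$. By (\ref{cover}), $L_n^*\ge L_n$ for all large $n$. Finally, an $L$-accurate procedure with $L\le1/2$ yields a test between the constant functions $0$ and $2L$ with both error probabilities at most $\alpha$. By Pinsker's inequality, the two laws are at total variation distance at most $L\sqrt n$. Hence $L\ge(1-2\alpha)/\sqrt n$. \qed

\paragraph{Proof of the converse statements in Theorems \ref{thm:consistent} and \ref{thm:list}}
For Theorem \ref{thm:consistent}, apply Lemma \ref{lem:convert} to construction (a). Condition (\ref{consistent}) follows from (\ref{ua}), since $R\to0$.

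For Theorem \ref{thm:list}, put $w_0=1$ and $\hat f=\sum_{j=0}^K\{n^{-1}\sum_i\Gamma_iw_j(\bx_i)\}w_j$. The $w_j$ are orthonormal and $1_{A_j}=(1+w_j)/2$. Thus $b_{A_j}(\hat f)=n^{-1}\sum_i\Gamma_i\{1+w_j(\bx_i)\}$, which is unbiased for $b_{A_j}(\tau)$ with variance at most $40/n$. Lemma \ref{lem:convert} completes the proof. \qed

\end{document}
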